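# An Exact Convergence Condition for Projected Iterative Methods with Variable Steps for Nonsymmetric Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

### Abstract

Ahn proved that projected SOR-type iterations solve a nonsymmetric linear complementarity problem (LCP) when a certain matrix of absolute values has spectral radius below one. We replace this hypothesis by a strictly weaker one: the matrix is nonsingular, and the *unprojected* homogeneous iteration converges whichever components are updated at each step. The new condition is necessary and sufficient for convergence to a single point, for every right-hand side, from every start, and for every choice of steps that respect the given upper bound and have divergent sums. For singular matrices it is not sufficient. Adding one inequality on unprojected paths gives an exact condition for a uniform finite-length estimate over all problems with bounds on the variables. We apply these results to two explicit classes of nonsymmetric matrices. The first contains a matrix that no positive diagonal scaling makes positive semidefinite, and whose projected Gauss–Seidel map is a contraction in no norm.

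## 1. INTRODUCTION

Given a real $n\times n$ matrix $M$ and a vector $q$, the *linear complementarity problem* asks for $z$ such that

(1) $\quad z\ge0,\quad Mz+q\ge0,\quad z^T(Mz+q)=0.$

Quadratic programs with sign constraints give problems with symmetric $M$, while economic equilibrium models often give nonsymmetric ones. Large sparse instances are commonly treated by the iteration

(2) $\quad z^{k+1}=[z^k-\omega E(Mz^k+q+K(z^{k+1}-z^k))]_+,$

where $\omega>0$, $E$ is positive diagonal and $K$ is strictly triangular. The projected Jacobi, Gauss–Seidel and SOR methods are special cases.

For symmetric $M$, the theory rests on the decrease of a quadratic function. Cryer [7] treated positive definite matrices, and Mangasarian [13] introduced a general scheme with variable steps. Pang [14] gave necessary and sufficient conditions in the symmetric setting. Luo and Tseng [12] proved convergence of the iterates in the semidefinite case.

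For nonsymmetric $M$, the basic result is Theorem 1 of Ahn [1] (see also [2]). It states that (2) converges to a solution if

(3) $\quad \rho\big((I-\omega E|K|)^{-1}\,|I-\omega E(M-K)|\big)<1.$

This condition confines $M$ to the H-matrices with positive diagonal, a class on which much of the later literature concentrates; see [6] and the survey [10]. Outside this class, the usual argument shows that one iteration is a contraction. This is done in a Euclidean-type norm for positive definite matrices [6, Chapter 5]. Sengar, Kumar and Deepmala [16] use a weighted maximum norm, and give a contractive example that is not an H-matrix.

This paper assumes neither an objective function nor a contraction. It shows that, once the steps may vary, convergence of the projected method is decided by the unprojected one.

* Theorem 1 characterizes convergence to a single point for every $q$, every start and every persistent choice of steps, as defined in Section 3.
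* Theorem 2 allows singular matrices. It characterizes a uniform bound on the length of the iterate sequence, over all solvable problems with bounds on the variables.
* Theorem 3 gives a family of spectral radius tests, of which (3) is one member.
* Theorems 4 and 5 verify the conditions, for Gauss–Seidel and under-relaxed SOR, on explicit classes that go beyond (3).

The sufficiency statements apply in particular to the stationary iteration (2). The necessity statements concern variable steps. For one fixed step our condition need not be necessary, and it does not subsume the small-step results for nonsymmetric positive definite matrices.

The main outside tool is a theorem of Vladimirov, Elsner and Beyn [17] on sets of matrices with convergent infinite products, a notion studied by Daubechies and Lagarias [8]. Viewing a projected step as a shortened linear step is familiar from the symmetric theory [7]. Our steps always use current data. When delayed data are allowed, a condition of type (3) is already necessary for linear systems, by Chazan and Miranker [4].

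## 2. PRELIMINARIES

A *box* is a nonempty set $Z=\{z\in R^n: l\le z\le u\}$, where infinite bounds are allowed. The projection onto $Z$ is written $\Pi$. Along with (1) we consider the problem

(4) $\quad z\in Z,\qquad (y_i-z_i)(Mz+q)_i\ge0\quad$ for all $y\in Z$ and all $i$.

For $Z=R^n_+$ this is (1). For bounded $Z$ it has a solution, by Brouwer's theorem.

Absolute values and inequalities are entrywise. We write $\|\cdot\|$ for the $\ell_1$ norm and its operator norm, $e_i$ for the unit vectors, and $\mathbf 1$ for the vector of ones. For a finite or infinite sequence $x=\{x^k\}$, put

$$\operatorname{len}x=\sum_k\|x^{k+1}-x^k\|,\qquad \operatorname{diam}x=\sup_{j,k}\|x^j-x^k\|.$$

A *P-matrix* is one whose principal minors are all positive. We use the following published results.

**(F1)** Problem (1) has exactly one solution for every $q$ if and only if $M$ is a P-matrix [6, Theorem 3.3.7].

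**(F2)** If $M$ is a P-matrix, there is a positive diagonal $F$ such that all eigenvalues of $FM$ have positive real part (Fisher and Fuller [9]).

**(F3)** If a piecewise affine map $r:R^n\to R^n$ has a zero, there are $\kappa,\epsilon>0$ such that $\operatorname{dist}(z,r^{-1}(0))\le\kappa\|r(z)\|$ whenever $\|r(z)\|\le\epsilon$ (Robinson [15]).

**Lemma 1** ([17]): Let $\Sigma$ be a finite set of $n\times n$ matrices. Consider all sequences $x^{k+1}=A_kx^k$ with $A_k\in\Sigma$. The following are equivalent:

(i) every such sequence converges;

(ii) every such sequence satisfies $x^{k+1}-x^k\to0$;

(iii) there is $\gamma$ such that every such sequence satisfies $\operatorname{len}x\le\gamma\|x^0\|$.

## 3. ITERATIVE ALGORITHM

Fix $\omega>0$, a positive diagonal matrix $E$, and a strictly lower or strictly upper triangular matrix $K$. Put $\Omega=\omega E$. The first algorithm is the scheme of [13] and [1] with $K$ fixed, except that its steps may be arbitrarily small or zero.

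**Algorithm 1:** Choose $z^0\in Z$, $0<\lambda\le1$, and diagonal matrices $E^k$ with $0\le\lambda E^k\le E$. Set

$$z^{k+1}=(1-\lambda)z^k+\lambda\,\Pi[z^k-\omega E^kg^k],\qquad g^k=Mz^k+q+K(z^{k+1}-z^k).$$

Since $K$ is strictly triangular, this determines $z^{k+1}\in Z$ uniquely, one component at a time. We call $\{z^k\}$ a *run*. A run is *persistent* if $\sum_kE^k_{ii}=\infty$ for every $i$. Iteration (2) is the persistent run with $Z=R^n_+$, $\lambda=1$ and $E^k=E$.

The second algorithm has no projection.

**Algorithm 2:** Choose $x^0\in R^n$ and a *schedule* of matrices $\Theta^k=\operatorname{diag}(\theta^k_i)$ with $0\le\theta_i^k\le1$. Set

$$x^{k+1}=x^k+\delta^k,\qquad \delta^k=-\Theta^k\Omega(Mx^k+q+K\delta^k).$$

A finite or infinite sequence obtained in this way is a *$q$-path*, and $w^k=Mx^k+q$ is its *residual*. Put

$$R_\Theta=(I+\Theta\Omega K)^{-1}\Theta\Omega,\qquad T_\Theta=I-R_\Theta M.$$

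Then

(5) $\quad \delta^k=-R_{\Theta^k}w^k,\qquad w^{k+1}=w^k+M\delta^k.$

Thus, for a fixed schedule, the steps $\delta^k$ are linear functions of $w^0$. A $0$-path satisfies $x^{k+1}=T_{\Theta^k}x^k$, and the difference of two $q$-paths with the same schedule is a $0$-path.

**Lemma 2:**

(i) Every run is a $q$-path.

(ii) A run that starts at a solution of (4) is constant. The limit of a convergent persistent run solves (4).

(iii) Suppose that the solution set $Z^*$ of (4) is nonempty and that $E^k\ge\alpha I$ for some $\alpha>0$. If the tails $t_k=\sum_{j\ge k}\|z^{j+1}-z^j\|$ satisfy $t_k\le C\operatorname{dist}(z^k,Z^*)$ for all $k$, then the run converges geometrically.

**Proof:** (i) For $z\in Z$ and any $s$, we have $(\Pi[z-s]-z)_i=-\tau_is_i$ with $\tau_i\in[0,1]$. Take $\theta^k_i=\tau_i\lambda E^k_{ii}/E_{ii}$.

(ii) If $z^k$ is a solution, then $z^{k+1}=z^k$ satisfies the recursion. Now let a persistent run converge to $z$, so that $g^k\to w=Mz+q$. If $w_i>0$ and $z_i>l_i$, then for some $c>0$ and all large $k$,

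$$z^k_i-z_i^{k+1}=\lambda\min\{\omega E^k_{ii}g^k_i,\ z^k_i-l_i\}\ge cE^k_{ii},$$

because the $E^k$ are bounded. Summation contradicts convergence. The case $w_i<0$, $z_i<u_i$ is excluded in the same way.

(iii) The map $r(z)=z-\Pi[z-Mz-q]$ is piecewise affine, with zero set $Z^*$. Comparing components gives

$$\|z^{k+1}-z^k\|\ge\lambda\min\{1,\omega\alpha\}\,\|z^k-\Pi[z^k-g^k]\|.$$

The last norm is at least $\|r(z^k)\|-\|K\|\,\|z^{k+1}-z^k\|$. Hence $\|r(z^k)\|$ is at most a constant times $t_k-t_{k+1}$, which tends to zero. By (F3), $t_k\le C'(t_k-t_{k+1})$ for large $k$. So $t_k$ decreases geometrically. ///

## 4. CONVERGENCE PROPERTIES

For $S\subset\{1,\dots,n\}$, let $T_S$ be the matrix $T_\Theta$ with $\theta_i=1$ on $S$ and $\theta_i=0$ elsewhere. It performs one linear iteration on the components in $S$. Our replacement for (3) is the following condition.

**(C1)** *For every $x$ and every sequence of sets $S_0,S_1,\dots$, the vectors $T_{S_k}\cdots T_{S_0}x$ converge.*

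We first draw its basic consequences. The seminorm used below is the standard device from the theory of paracontracting matrices; see [17].

**Lemma 3:** Assume (C1).

(i) There is $\gamma$ such that every $0$-path $x^0,\dots,x^m$ satisfies

$$\operatorname{len}x\le\gamma\min\{\|x^0\|,\ \|x^m-x^0\|\}.$$

In particular, $\|x^m\|\le(1+\gamma)\|x^0\|$.

(ii) There is no $y\ne0$ such that $y_i(My)_i<0$ for all $i$ with $y_i\neq0$.

**Proof:** (i) Let $N(x)$ be the supremum of the lengths of the sequences generated from $x$ by the matrices $T_S$. By Lemma 1, $N$ is a seminorm with $N(x)\le\gamma\|x\|$. By its definition,

(6) $\quad N(T_\Theta x)+\|T_\Theta x-x\|\le N(x)$

whenever every $\theta_i$ is $0$ or $1$.

We have $R_\Theta=\sum_{j=0}^{n-1}(-\Theta\Omega K)^j\Theta\Omega$. As $K$ is strictly triangular, no $\theta_i$ occurs twice in a monomial of this expansion. So $T_\Theta$ is affine in each $\theta_i$ separately, and the left side of (6) is convex in each $\theta_i$ separately. Hence (6) holds for all $\Theta$. Summing it along the path gives $\operatorname{len}x\le N(x^0)-N(x^m)$, which yields both bounds.

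(ii) Given such a $y$, put $\theta_i=-\epsilon y_i/(\Omega_{ii}(My+\epsilon Ky)_i)$ where $y_i\ne0$, and $\theta_i=0$ elsewhere. For small $\epsilon>0$ these numbers lie in $[0,1]$, and $T_\Theta y=(1+\epsilon)y$. Repeating this step contradicts (i). ///

**Theorem 1:** The following are equivalent.

(a) $M$ is nonsingular and (C1) holds.

(b) For each $q$, all persistent runs for the LCP (1) converge to one and the same point.

When these hold, $M$ is a P-matrix and the limit is the unique solution $z^*$ of (1). Every persistent run satisfies $\operatorname{len}z\le\gamma\|z^0-z^*\|$, with $\gamma$ depending only on $M,\Omega,K$. Convergence is geometric if $E^k\ge\alpha I$ for some $\alpha>0$, and in particular for iteration (2).

Note that (a) involves neither $q$ nor the projection. The variable steps in (b) are needed for necessity. For example, take $M=\begin{pmatrix}1&2\\-2&1\end{pmatrix}$, $K=0$ and $\Omega=I/5$. Then (2) is a Euclidean contraction. But (C1) fails, because $T_{\{2\}}^mT_{\{1\}}^m$ has an eigenvalue near $-4$ for large $m$.

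**Proof of Theorem 1:** *(a) implies (b) and the further assertions.* By Lemma 2(i), if $\{z^k\}$ is a run, then $\{z^k+M^{-1}q\}$ is a $0$-path. By Lemma 3 the run has finite length, and this length is at most $\gamma\|z^0-\lim z^k\|$. If the run is persistent, its limit is a solution.

Next we show that $M$ is a P-matrix. Let $S\neq\emptyset$, let $x$ be arbitrary, and put $\bar x=\lim_k T_S^kx$. Then $\bar x=x$ outside $S$, and $T_S\bar x=\bar x$ gives $(M\bar x)_S=0$. Thus

$$(Mx)_S=M_{SS}(x-\bar x)_S.$$

The left side can be any vector, so $M_{SS}$ is nonsingular. If its determinant were negative, $M_{SS}$ would have a negative real eigenvalue. The eigenvector, extended by zeros, would contradict Lemma 3(ii).

By (F1) the solution is unique. The geometric rate follows from Lemma 2(iii), since the length estimate applies to every tail of the run.

*(b) implies (a).* By Lemma 2(ii), problem (1) has exactly one solution for every $q$. Hence $M$ is a P-matrix. We obtain (C1) in two steps.

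*Step 1.* Let $\{x^k\}$ be a bounded $0$-path. Suppose there is a set $S$ such that $\sum_k\theta^k_i=\infty$ for $i\in S$, and $\theta_i^k=0$ for $i\notin S$ and all large $k$. We claim that the path converges.

After discarding an initial part, the components outside $S$ are constant. Put $z^k_i=x_i^k+t$ on $S$ and $z_i^k=0$ outside $S$, with $t$ so large that $z^k\ge0$ for all $k$. Then $b=z^k-x^k$ does not depend on $k$. Put

$$q=-Mb+t'\sum_{i\notin S}e_i.$$

Take $\lambda=1$, with $E^k_{ii}=\theta_i^kE_{ii}$ on $S$ and $E^k_{ii}=E_{ii}$ outside $S$. For large $t'$ we have $g_i^k>0$ for all $i\notin S$ and all $k$. Therefore $\{z^k\}$ is a persistent run for (1), and it converges by (b).

*Step 2.* We claim that every $0$-path is bounded. Let $X$ be the set of those $x$ whose images under all finite products of matrices $T_\Theta$ form a bounded set. It is a subspace, and $T_\Theta X\subset X$ for all $\Theta$. Suppose that $X\ne R^n$.

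An invertible $T_\Theta$ maps $X$ onto $X$, and so preserves the complement of $X$. The parameters $\Theta$ with $T_\Theta$ invertible are dense, because $\det T_\Theta$ is a polynomial equal to $1$ at $\Theta=0$. Hence every $x\notin X$ can be carried out of the unit ball by a product of invertible matrices $T_\Theta$.

Now take $F$ from (F2) and choose $\Theta$ with $\Theta\Omega=\epsilon F$. The corresponding matrix is $T_*=I-\epsilon(FM+O(\epsilon))$. For small $\epsilon>0$ it is invertible and $\rho(T_*)<1$.

Start from a point of the unit ball outside $X$, and alternate the following two operations forever.

1. Apply $T_*$ at least once, until the norm is below $1/2$.
2. Apply invertible matrices $T_\Theta$ as above, stopping when the norm first exceeds $1$.

The path never enters $X$, so both operations remain possible. Its norm is at most $\max_\Theta\|T_\Theta\|\cdot\sup_{j\ge0}\|T_*^j\|$. Also $\sum_k\theta_i^k=\infty$ for every $i$, since $T_*$ is used infinitely often. The path does not converge, which contradicts Step 1.

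Every schedule with entries $0$ and $1$ is of the kind considered in Step 1. The two steps therefore give (C1). ///

For singular $M$, a $q$-path need not be a translate of a $0$-path. Example 2 below shows that (C1) is then insufficient. The missing condition again concerns only the unprojected algorithm.

**(C2)** *There is $c$ such that, for every $q$, every finite $q$-path satisfies* $\operatorname{len}x\le c\,(\operatorname{diam}x+\|w^0\|).$

For nonsingular $M$, (C2) follows from (C1) by Lemma 3. In general, the two conditions together give a stronger inequality.

**Lemma 4:** Assume (C1) and (C2). There is $C$ such that, for every $q$, every $q$-path $x^0,\dots,x^m$ satisfies

(7) $\quad \operatorname{len}x\le C\|x^m-x^0\|.$

**Proof:** The constants $c_1,c_2,c_3$ below depend only on $M,\Omega,K$.

We first remove $\|w^0\|$ from (C2). Put $d=\operatorname{diam}x$, $a=\|M\|+\|K\|$ and $S=\{i:|w_i^0|\le ad\}$. For $i\notin S$, the number

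$$(w^k+K\delta^k)_i=w_i^0+(M(x^k-x^0)+K\delta^k)_i$$

has a fixed sign, so $x^k_i$ is monotone in $k$. Let $v^k$ be $\delta^k$ with its components in $S$ replaced by zero. Then $\sum_k\|v^k\|\le d$.

Let $\hat\Theta^k$ be $\Theta^k$ with its entries outside $S$ replaced by zero. We have $\delta^k-v^k=-R_{\hat\Theta^k}(w^k+Kv^k)$, and so

$$x^{k+1}=x^k-R_{\hat\Theta^k}(Mx^k+q)+h^k,\qquad h^k=(I-R_{\hat\Theta^k}K)v^k .$$

Let $y$ be the $q$-path from $x^0$ with schedule $\{\hat\Theta^k\}$. By linearity, $x-y$ is a sum of sequences, one for each $k$. The $k$-th is zero up to time $k$, equals $h^k$ at time $k+1$, and continues as a $0$-path. Lemma 3 gives

$$\operatorname{len}(x-y)\le(1+\gamma)\sum_k\|h^k\|\le c_1d.$$

Hence $\operatorname{diam}y\le(1+c_1)d$.

The path $y$ does not depend on the components of $q$ outside $S$. Change these so that its initial residual vanishes outside $S$, and therefore has norm at most $nad$. Then (C2) gives $\operatorname{len}y\le c_2d$. We have proved that every finite path satisfies

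(8) $\quad\operatorname{len}x\le c_3\operatorname{diam}x.$

Now put $\ell=\operatorname{len}x$ and $\Delta=\|x^m-x^0\|$. Fix an integer $p>c_3$, and extend the path to $p$ laps by repeating its schedule. The sequence $x^{k+m}-x^k$ is a $0$-path. Its total length is at most $\gamma\Delta$, and its terms have norm at most $(1+\gamma)\Delta$. So each lap has length at least $\ell-\gamma\Delta$, and the extended path has diameter at most $\ell+2p(1+\gamma)\Delta$. By (8),

$$p(\ell-\gamma\Delta)\le c_3\big(\ell+2p(1+\gamma)\Delta\big).$$

Since $p>c_3$, this proves (7). ///

**Theorem 2:** For an arbitrary real square matrix $M$, the following are equivalent.

(a) Conditions (C1) and (C2) hold.

(b) There is $C$ such that, for every box $Z$, every $q$, every solution $z^*$ of (4) and every run,

(9) $\quad \displaystyle\sum_{k=0}^\infty\|z^{k+1}-z^k\|\le C\,\|z^0-z^*\|.$

Suppose that these hold, and consider a persistent run. If (4) is solvable, the run converges to a solution, and does so geometrically if $E^k\ge\alpha I$ for some $\alpha>0$. If (4) is not solvable, then $\|z^k\|\to\infty$.

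**Proof:** *(a) implies (b).* Inequality (7) does not by itself bound a run. We shall show that, after a small change in $q$, any finite part of a run can be continued to a point near $z^*$. We then apply (7) to the continued path.

Fix $m$, and put $x^k=z^k-z^*$ and $w^*=Mz^*+q$. Then $x^0,\dots,x^m$ is a $w^*$-path; call its length $\ell$. By (4), $x_i^mw_i^*\ge0$ for every $i$. We can therefore choose signs $s_i=\pm1$ with

$$s_ix^m_i\ge0,\qquad s_iw_i^*\ge0.$$

For $\epsilon>0$ put $q_\epsilon=w^*+\epsilon s$. Let $Y$ be the box with opposite corners $0$ and $x^m$.

Apply Algorithm 1 on $Y$ with the vector $q_\epsilon$, starting at $x^m$, with $\lambda=1$ and $E^k=E$. This run is bounded, so it has finite length by (7). Its limit $y$ solves the problem on $Y$. If $y_i\ne0$, then $y_i$ has sign $s_i$, and comparison with $0\in Y$ gives $y_i(My+q_\epsilon)_i\le0$. Since $y_i(q_\epsilon)_i>0$, we get $y_i(My)_i<0$. By Lemma 3(ii), $y=0$. Thus some finite schedule gives a $q_\epsilon$-path from $x^m$ to a point of norm at most $\epsilon$.

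Now form the $q_\epsilon$-path from $x^0$ that uses first the original $m$-step schedule and then this new schedule. As $m$ is fixed, its first part differs from $x^0,\dots,x^m$ by $O(\epsilon)$. By Lemma 3(i), the second part enlarges this difference by a factor of at most $1+\gamma$, however many steps it has. The whole path therefore has length at least $\ell-O(\epsilon)$ and ends at a point of norm $O(\epsilon)$. By (7),

$$\ell-O(\epsilon)\le C(\|x^0\|+O(\epsilon)).$$

Let $\epsilon\to0$ and then $m\to\infty$ to obtain (9).

*(b) implies (a).* For $Z=R^n$ and $q=0$, every $0$-path is a run and $0$ is a solution. So (9) gives (C1).

Next take any finite $q$-path, and let $Z$ be the smallest box containing it. The path is the initial part of a run on $Z$, with $\lambda=1$ and $E^k=\Theta^kE$. Problem (4) has a solution in this bounded box. Hence (9) gives $\operatorname{len}x\le Cn\operatorname{diam}x$, which implies (C2).

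*The last assertions.* In the solvable case they follow from (9) and Lemma 2. In the unsolvable case, a persistent run has infinite length by Lemma 2(ii). Then (7) gives $\|z^k-z^0\|\to\infty$. ///

## 5. SPECIFIC ALGORITHMS AND CONVERGENCE RESULTS

We first place Ahn's condition within this theory. Keep $\Omega$ and $K$ fixed. Call a matrix $\Gamma\ge0$ a *variation bound* for $M$ if, for every $q$, every $q$-path satisfies

$$\sum_k|\delta^k|\le\Gamma|w^0|.$$

A variation bound exists exactly when (a) of Theorem 1 holds. Indeed, (a) and Lemma 3 give $\operatorname{len}x\le\gamma\|M^{-1}w^0\|$. Conversely, a variation bound makes all paths converge. Taking $\Theta^k=I$ then shows that $Mx+q=0$ is solvable for every $q$.

**Theorem 3:** Let $\Gamma$ be a variation bound for a matrix $M_0$. If

(10) $\quad\rho(\Gamma\,|M-M_0|)<1,$

then $M$ is nonsingular and satisfies (C1). The matrix $M_0=\Omega^{-1}+K$ has the variation bound $\Gamma=(I-\Omega|K|)^{-1}\Omega$, and for this pair (10) is exactly (3).

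**Proof:** Put $H=M-M_0$. By (5), a path for $M$ satisfies

$$\delta^k=-R_{\Theta^k}w^k,\qquad w^{k+1}=w^k+M_0\delta^k+H\delta^k,$$

and $R_\Theta$ does not depend on $M$. By linearity, its steps are sums of the steps of paths for $M_0$. One of these starts at time $0$ with residual $w^0$. For each $j$, another starts at time $j+1$ with residual $H\delta^j$. Hence $v=\sum_{k<m}|\delta^k|$ satisfies

$$v\le\Gamma|w^0|+\Gamma|H|v.$$

By (10), $(I-\Gamma|H|)^{-1}\Gamma$ is a variation bound for $M$.

Now consider a path for $M_0=\Omega^{-1}+K$, and put $g^k=w^k+K\delta^k$. Then $\Omega^{-1}\delta^k=-\Theta^kg^k$ and $w^{k+1}=(I-\Theta^k)g^k$. Therefore

$$|w^{k+1}|+\Omega^{-1}|\delta^k|=|g^k|\le|w^k|+|K||\delta^k|.$$

Summation gives $(\Omega^{-1}-|K|)\sum_{k<m}|\delta^k|\le|w^0|$. The inverse of $\Omega^{-1}-|K|$ is the stated matrix $\Gamma$, which is nonnegative. Finally, $\Omega|M-M_0|=|I-\Omega(M-K)|$. ///

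Thus Theorem 1 contains Theorem 1 of [1], and the matrices it covers form an open set.

The classical symmetric positive definite case satisfies the same condition. Suppose that $M$ and $Q=2\Omega^{-1}+K+K^T-M$ are symmetric positive definite. A step $\delta=T_Sx-x$ lowers $x^TMx$ by $\delta^TQ\delta$. So the steps tend to zero, and Lemma 1 gives (C1). Any such matrix can serve as $M_0$ in (10).

For the rest of the paper, write $M=L+D+U$ with $L$ strictly lower triangular, $D$ diagonal and $U$ strictly upper triangular. Take $K=L$ or $K=U$, which gives the *projected SOR* method. Each step of Algorithm 2 is then a succession of single-component steps. So it suffices to test (C1) on the $n$ matrices

$$T_{\{i\}}=I-\Omega_{ii}e_ie_i^TM.$$

In other words, (C1) says that linear SOR for $Mx=0$ converges in every order. By Lemma 3, it remains true when $\Omega$ is decreased.

To define our first class, take a rooted forest on $\{1,\dots,n\}$, and let $p(i)$ be the parent of a non-root $i$. Call $M$ *forest dominant* if $M=VW$, where:

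* for a root $i$, we have $V_{ii}>\sum_{j\ne i}|V_{ij}|$, and column $i$ of $W$ is $a_ie_i$ with $a_i>0$;
* for a non-root $i$, row $i$ of $V$ is $(e_i-e_{p(i)})^T$, and column $i$ of $W$ is $a_ie_i-b_ie_{p(i)}$ with $a_i,b_i>0$.

Such a matrix has positive diagonal. When every index is a root, these are the quasi-dominant diagonal matrices of [1, Theorem 3], that is, the H-matrices with positive diagonal.

**Theorem 4:** Let $M$ be forest dominant, let $K=L$ or $U$, and let $\omega E_{ii}M_{ii}\le1$ for all $i$. Then $M$ is nonsingular and satisfies (C1). Hence all conclusions of Theorem 1 hold.

**Proof:** We may take $\Omega=D^{-1}$. Put $y=Wx$. Updating a root $i$ replaces $y_i$ by $-\sum_{j\ne i}V_{ij}y_j/V_{ii}$. This has modulus at most $\kappa\max_j|y_j|$, for a fixed $\kappa\in[0,1)$. Updating a non-root $i$ replaces both $y_i$ and $y_{p(i)}$ by

$$\frac{b_iy_i+a_iy_{p(i)}}{a_i+b_i}.$$

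Choose $\epsilon\in(0,1)$ no larger than any weight in these averages. No update increases $\max_j|y_j|$.

*Claim.* Suppose that $x$ is supported on $S$, that only indices in $S$ are updated, and that each of them is updated infinitely often. Then $x\to0$.

We use a spreading argument of the kind known for averaging dynamics [11]. Suppose, after scaling, that $\max_j|y_j|\le1$ at some time. Consider the forest on $\{1,\dots,n\}$ whose edges are $\{i,p(i)\}$ for the non-roots $i\in S$. Let $J$ be one of its components.

Some node of $J$ has $y_j\le\kappa$, at this time or later. If $J$ contains a root that lies in $S$, this is true after that root's next update. Otherwise, since $J$ is a tree, there are positive weights with $\pi_ia_i=\pi_{p(i)}b_i$ on all its edges. Then $\sum_{j\in J}\pi_jy_j=0$, because $x$ is supported on $S$. So some $y_j\le0$.

Next suppose that $y_j\le1-\eta$ on a nonempty set $J'\subset J$, where $0<\eta\le1-\kappa$. This bound survives root updates. It also survives averaging on edges that have both ends or neither end in $J'$. If $J'\ne J$, an edge leaving $J'$ is eventually used. After the first such update, the bound $1-\epsilon\eta$ holds on $J'$ and on one more node.

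It follows that eventually, and permanently, $y_j\le1-\epsilon^n(1-\kappa)$ on $J$. The same applies to $-y$ and to every component. Thus $\max_j|y_j|$ repeatedly falls by a fixed factor, and $y\to0$. The matrix $W$ is invertible, being triangular with positive diagonal in a suitable ordering. This proves the claim.

The claim shows that each $M_{SS}$ is nonsingular, since a null vector would be fixed by all updates in $S$. Now take any order of updates, and let $S$ be the set of indices used infinitely often. From some time on, $x$ is constant outside $S$. Let $\bar x$ have these constant components and satisfy $(M\bar x)_S=0$. The claim applies to $x-\bar x$, so $x\to\bar x$. ///

**Example 1:** Let

$$M=\begin{pmatrix}10&-1&0\\-9&1&-1\\81&-9&10\end{pmatrix}
=\begin{pmatrix}1&-1&0\\0&1&-19/20\\0&-9&19/2\end{pmatrix}
\begin{pmatrix}1&0&0\\-9&1&0\\0&0&20/19\end{pmatrix}.$$

This matrix is forest dominant, with roots $2,3$ and $p(1)=2$. By Theorem 4, the projected Gauss–Seidel method converges geometrically for every $q$ and every $z^0\ge0$. The criteria recalled in Section 1 do not give this, for the following reasons.

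(i) $M$ is not an H-matrix, since its comparison matrix has determinant $-161$. So (3) fails for every choice of parameters.

(ii) No positive diagonal scaling makes $M$ symmetric, since $M_{13}=0\ne M_{31}$.

(iii) No positive diagonal scaling makes $M$ positive semidefinite. For $x=(4,44,8)^T$ and $y=(-1,-1,4)^T$, the numbers $x_i(Mx)_i+y_i(My)_i$ are $-7,-4,-64$. Hence $x^TFMx+y^TFMy<0$ for every positive diagonal $F$. Two-sided scalings reduce to this case by congruence.

(iv) For $K=L$ and $q=(0,1,-10)^T$, the projected Gauss–Seidel map on $R^3_+$ is not nonexpansive in any norm. The map does not depend on $z_1$. On the regions $0.9z_2+z_3>1$ and $0.9z_2+z_3<1$, its Jacobian blocks in $(z_2,z_3)$ are respectively

$$A=\begin{pmatrix}0.9&1\\0&0.9\end{pmatrix},\qquad B=\begin{pmatrix}0&0\\-0.81&0\end{pmatrix}.$$

Since $\rho(BA^2)=1.458$, the two Jacobians cannot both have operator norm at most one.

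Our second class is singular. An irreducible singular M-matrix has the form $\rho(B)I-B$, with $B\ge0$ irreducible. For $n\ge2$ it has positive diagonal, rank $n-1$, and positive left and right null vectors. Its proper principal submatrices are nonsingular M-matrices [3, Chapter 6]. With the parameters below, the nonnegative matrix in (3) fixes the positive null vector, so its spectral radius is exactly $1$.

**Theorem 5:** Let $n\ge2$, and let $M$ be an irreducible singular M-matrix such that $M_{ij}\neq0$ implies $M_{ji}\ne0$. Let $K=L$ or $U$, and let $\omega E_{ii}M_{ii}\le1$ for all $i$. Then (C1) and (C2) hold. Hence all conclusions of Theorem 2 hold.

**Proof:** Let $\pi>0$ satisfy $\pi^TM=0$.

For (C1) we may take $\Omega=D^{-1}$. By Lemma 1, it suffices to show that the steps tend to zero in every order of single-component updates. Let $S$ be the set of indices used infinitely often. If $S$ is a proper subset, then $x_S$ eventually follows a path for the nonsingular M-matrix $M_{SS}$. That matrix satisfies (3), by the proof of [1, Theorem 2]. So the path converges, by Theorem 3.

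Suppose now that every index is used infinitely often. Put $r_i=\pi_i(Mx)_i$, so that $\sum_ir_i=0$. Updating $i$ sets $r_i$ to zero and distributes its former value among the neighbours $j$ of $i$ in the graph of $M$. The proportions are $\pi_j|M_{ji}|/(\pi_iM_{ii})$. They sum to one and are bounded below by some $\epsilon\in(0,1)$. In particular, $\|r\|$ never increases.

Suppose, after scaling, that $\|r\|=1$ at some time. Let the positive and negative parts of $r$ evolve separately under the same updates. Each remains a nonnegative vector with sum $1/2$, and each starts with an entry of size at least $1/(2n)$.

Place a token at each of these two entries, and join them by a simple path in the graph. Whenever a node carrying a token is updated, move that token one edge along the path toward the other. (Compare the colliding walks of [5].) The symmetric zero pattern permits movement in both directions. The tokens meet after fewer than $n$ moves, at a node where both vectors are at least $\epsilon^n/(2n)$. At that time $\|r\|\le1-\epsilon^n/n$. Repeating the argument gives $r\to0$, which proves (C1).

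For (C2), write $w^0=t\mathbf 1+My$, where $t=\pi^Tw^0/\pi^T\mathbf 1$ and $\|y\|\le c\|w^0\|$ with $c$ depending only on $M$. By (5), the steps of the path are the sums of the steps of two paths. The first has initial residual $t\mathbf 1$. The second is the $0$-path from $y$, and has length at most $\gamma\|y\|$.

A single-component update at $i$ multiplies $w_i$ by $1-\theta_i\Omega_{ii}M_{ii}\ge0$, and adds a nonnegative multiple of $w_i$ to every other $w_j$. So the residual of the first path keeps the sign of $t$, and that path is monotone in every component. Its length equals the norm of its displacement, which is at most $\operatorname{diam}x+\gamma\|y\|$. Therefore

$$\operatorname{len}x\le\operatorname{diam}x+2\gamma c\|w^0\|.\qquad ///$$

The last example shows that (C2) cannot be omitted from Theorem 2, even for problem (1).

**Example 2:** Let $\Omega=I$, $K=L$, and

$$M=\begin{pmatrix}1&1&-1\\1&1&-1\\-0.9&0.9&1\end{pmatrix},\qquad q=\begin{pmatrix}-4\\-3\\-1.6\end{pmatrix}.$$

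Each step $\delta=T_{\{i\}}x-x$ lowers $0.95|(Mx)_1|+|(Mx)_3|$ by at least $0.05\|\delta\|$. So (C1) holds. The LCP has the solution $(56,0,52)^T$. Now consider the following moves.

| move | $z$ | $Mz+q$ |
|---|---|---|
| start | $(0,4,0)$ | $(0,1,2)$ |
| $-e_2$ then $+e_1$, four times | $(4,0,0)$ | $(0,1,-5.2)$ |
| $+5e_3$ | $(4,0,5)$ | $(-5,-4,-0.2)$ |
| $+4e_2$ | $(4,4,5)$ | $(-1,0,3.4)$ |
| $-3e_3$ | $(4,4,2)$ | $(2,3,0.4)$ |
| $-2e_1$ | $(2,4,2)$ | $(0,1,2.2)$ |
| $-2e_3$ | $(2,4,0)$ | $(2,3,0.2)$ |
| $-2e_1$ | $(0,4,0)$ | $(0,1,2)$ |

Each move has the form $-\theta(Mz+q)_ie_i$ with $0<\theta\le1$, and stays in $R^3_+$. Repeating the cycle gives a persistent run that does not converge.

We have not given an efficient general test for (C1) or (C2). The complexity of deciding these conditions is left open.
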